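# Paying for the Rank Alone: Private SGD with Gradient Ellipsoid Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of differentially private SGD grows with the number of parameters $p$. Zhou, Wu and Banerjee reduced this dependence for low-dimensional gradients by projecting onto a subspace estimated from public data. Their bounds contain a reconstruction error governed by eigen-gaps and by the $\gamma_2$ complexity of the set of iterates. We remove the public data and the reconstruction error. Suppose that the sample gradients at each point lie within distance $\zeta$ of an unknown $k$-dimensional subspace, which may vary from point to point. We give a polynomial-time private algorithm with convex excess risk $\tilde O((k+\zeta\sqrt p)/(n\epsilon))$, and we show that this is optimal up to logarithms for $k\le\sqrt p$. For smooth non-convex losses with rank-$k$ gradients, the squared gradient norm is $\tilde O((k/(n\epsilon))^{4/3})$, where the earlier bound was $\tilde O(k/(n\epsilon))$ plus the reconstruction error. The main tool is an ellipsoid that contains almost all gradients and is stable on every dataset.

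## 1 Introduction

In empirical risk minimization (ERM) we are given records $z_1,\dots,z_n$ and look for a model $w\in\mathbb R^p$ with small risk $\hat L_n(w)=\frac1n\sum_i\ell(w,z_i)$. If the records are sensitive, the model should be computed with *differential privacy* (DP) [Dwork et al., 2006]. The usual method, DP-SGD, adds isotropic Gaussian noise to the gradients. Its convex excess risk is $\tilde O(\sqrt p/(n\epsilon))$, which is optimal in the worst case [Bassily et al., 2014] and is vacuous for large models.

Zhou, Wu and Banerjee [2021], cited below as ZWB, exploit gradients that are close to a $k$-dimensional subspace at each iterate. Their algorithm, PDP-SGD, estimates this moving subspace from $m$ public samples. With the parameters of the loss suppressed, their Theorems 4 and 5 state

$$
\mathbb E\|\nabla\hat L_n(w_R)\|^2\le\tilde O\Big(\frac k{n\epsilon}\Big)+O\Big(\frac{\Lambda\gamma_2^2\ln p}{m}\Big),\qquad
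\mathbb E\hat L_n(\bar w)-\min\hat L_n\le O\Big(\frac k{n\epsilon}\Big)+O\Big(\frac{\Lambda\gamma_2\ln p}{\sqrt m}\Big).\tag{1}
$$

The first bound concerns smooth losses whose principal gradient component dominates. The second concerns convex losses with rank-$k$ gradients. The factor $\Lambda$ averages inverse eigen-gaps (squared in the first bound). The factor $\gamma_2$ measures the set of all possible iterates and can be of order $\sqrt p$. ZWB ask whether the public data can be avoided.

In this paper we show that it can, under exact or approximate low rank. Our method has two components.

*1) Gradient ellipsoid identification.* We fit an ellipsoid to the private gradients, clip the gradients to it, and add Gaussian noise of the same shape. The ellipsoid itself is never released.

*2) Descent at several scales.* Clipping introduces bias, and a fresh estimate with small bias at every step costs too much privacy. We therefore combine many cheap estimates with a few expensive ones.

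Our contributions are as follows.

**Stability without an eigen-gap.** On any dataset, replacing one record changes the ellipsoid by $O(\eta\ln p)$ in relative Frobenius norm, where $\eta$ is a tuning parameter. If the gradients are near a $k$-dimensional subspace, only $O(k/\eta)$ of them are clipped (Theorems 2 and 3).

**Convergence for non-convex and convex optimization.** Let $\zeta$ bound the distance from the gradients to the subspace. In polynomial time and with no public data, we obtain

$$
\mathbb E\|\nabla\hat L_n(w_R)\|^2\le\tilde O\Big(\Big(\frac k{n\epsilon}\Big)^{4/3}+\frac{\zeta\sqrt p}{n\epsilon}\Big),\qquad
\mathbb E\hat L_n(\bar w)-\min\hat L_n\le\tilde O\Big(\frac{k+\zeta\sqrt p}{n\epsilon}\Big)\tag{2}
$$

(Theorems 4 and 5). If $\zeta=0$ and $m\ge0$ public samples are available, a slower variant replaces $k/(n\epsilon)$ by $\sqrt k/(n\epsilon)+k/(m+n\epsilon)$. Its error does not depend on $p$ at all (Theorem 6).

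**Lower bounds.** Both terms of the convex rate in (2) are necessary (Theorem 7). Methods that use only isotropically perturbed gradients fail already for $k=1$ (Proposition 8).

**Related work.** Song et al. [2020], Kairouz et al. [2020] and Li et al. [2022] prove dimension-free convex rates when the gradients concentrate on subspaces that are fixed throughout training. Yu et al. [2021] allow a moving subspace but use public data. Without low-rank structure, Arora et al. [2023] reach squared gradient norm $\tilde O((\sqrt p/(n\epsilon))^{4/3})$, and Lowy et al. [2024] improve this when $p<n\epsilon$.

Singhal and Steinke [2021] and Tsfadia [2024] learn a subspace privately under general-position or singular-value-gap conditions. Gaucher et al. [2026] show limits on dimension-free Gaussian mean estimation with unknown covariance. For inputs of rank exactly $k$, Kaplan et al. [2024] efficiently release a span that misses $\tilde O(k^2/\epsilon)$ vectors. Moran and Yan [2026] obtain nearly linear dependence on $k$ by selecting among spans of input vectors, and we use such a selection in Theorem 6. These span methods do not tolerate perturbation of the inputs. Moreover, calling even the better one at each of $T$ steps gives a bias bound of $\tilde O(k\sqrt T/(n\epsilon))$, and hence only the convex rate $\tilde O(\sqrt{k/(n\epsilon)})$. Mahpud et al. [2026] release a private John ellipsoid using a sample size polynomial in $p$.

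Several of our ingredients come from earlier work. Gaussian noise shaped by a stable covariance appears in Brown et al. [2021, 2023], Kothari et al. [2022] and Duchi et al. [2023], where the utility guarantees concern well-concentrated data. Our ellipsoid is a regularized M-estimator of scatter [Ollila and Tyler, 2014]. We analyze it through geodesic convexity [Wiesel, 2012], and its weight function is modeled on Lewis weights [Cohen and Peng, 2015]. Multilevel bias reduction is due to Blanchet and Glynn [2015], and Ghazi et al. [2024] applied it to private SGD with sparse gradients. Our non-convex schedule follows SPIDER [Fang et al., 2018] and its tree-based private version [Arora et al., 2023]. To our knowledge, the stability and size bounds for the ellipsoid, and the resulting rates for moving subspaces, are new.

## 2 Preliminaries

We are given a private dataset $S=(z_1,\dots,z_n)$ with $n\ge2$, and parameters $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$.

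**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(M)$ for the $j$-th largest eigenvalue of $M$. We set

$$q=1/\ln(ep),\qquad \iota=\ln(4n/\delta).$$

The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$ and $\ln(ep)$. For a non-differentiable convex loss, $\nabla\ell$ is a fixed choice of subgradient. Running times refer to exact real arithmetic, including elementary functions and eigendecompositions.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal R$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal R(S)\in Y]\le e^\epsilon\Pr[\mathcal R(S')\in Y]+\delta$ for all events $Y$ and all $S,S'$ that differ in one record.

We use two standard facts.

- *Group privacy.* Changing $s$ records turns $(\epsilon,\delta)$ into $(s\epsilon,se^{s\epsilon}\delta)$.
- *Composition* [Dwork et al., 2010; Kairouz et al., 2015]. Consider an adaptive sequence of $(\epsilon_j,\delta_j)$-DP mechanisms with parameters fixed in advance and $Q=\sum_j\epsilon_j^2\le1$. For every $\delta'\in(0,1)$, it is $(\sqrt{2Q\ln(1/\delta')}+2Q,\ \delta'+\sum_j\delta_j)$-DP.

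**Assumption 1.** $\|\nabla\ell(w,z)\|\le G$ for all $w,z$.

**Assumption 2** (non-convex case only). $\|\nabla\ell(w,z)-\nabla\ell(w',z)\|\le\rho\|w-w'\|$ for all $w,w',z$.

**Assumption 3.** For each $w$ there is a subspace $V(w)$ of dimension at most $k$ such that $\operatorname{dist}(\nabla\ell(w,z_i),V(w))\le\zeta G$ for all but at most $h$ indices $i$.

The algorithms know $k\ge1$, $\zeta$ and $h$, but nothing about $V(w)$. We write $\bar k=k+\epsilon h$. Assumption 3 is used only for accuracy, and only at the points visited. Privacy holds for every dataset.

This assumption covers the rank-$k$ setting of ZWB. Suppose that gradients are continuous in $w$ and that $\Sigma(w)=\mathbb E_z[\nabla\ell(w,z)\nabla\ell(w,z)^\top]$ always has rank at most $k$. Almost surely, the gradients of an i.i.d. sample lie in the range of $\Sigma(w)$ for all $w$ in a countable dense set. Having rank at most $k$ is a closed condition, so Assumption 3 holds with $\zeta=h=0$.

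## 3 Ellipsoidal Private Gradient Descent

Define $\tau(s)=s^q(1-1/s)^2$ for $s\ge1$ and $\tau(s)=0$ for $s\le1$. Put $\psi(s)=\int_0^s\tau(r)\,dr/r$. For vectors $x_1,\dots,x_n$ in the unit ball and parameters $\gamma\ge1/p$ and $\eta>0$, consider the following function of a positive definite matrix:

$$
F(C)=\ln\det C+\gamma\operatorname{tr}C^{-1}+\eta\sum_{i=1}^n\psi(x_i^\top C^{-1}x_i).\tag{3}
$$

It has a unique minimizer $C$ (Appendix A.1). The scores and the clipped mean are

$$
s_i=x_i^\top C^{-1}x_i,\qquad \mu=\frac1n\sum_i\varphi(s_i)x_i,\qquad \varphi(s)=\min\{1,\sqrt{2/s}\}.\tag{4}
$$

> **Algorithm 1: $\mathrm{Mean}(y_1,\dots,y_n;\,b,a)$**
>
> **Input:** vectors with $\|y_i\|\le b$, and a target error $a\in(0,b]$.
> 1. Set $x_i=y_i/b$, $\ \gamma=1/p+8(\zeta G/b)^2$ and $\eta=40(\bar kb+\zeta\sqrt p\,G)/(na)$.
> 2. Compute $C$ and $\mu$ from (3) and (4).
> 3. Return $b\big(\mu+C^{1/2}\xi/(n\eta)\big)$, where $\xi\sim\mathcal N(0,I_p)$.

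Our optimizers access $S$ only through *calls* to Algorithm 1. A call has inputs $y_i=\nabla\ell(w,z_i)$ or $y_i=\nabla\ell(w,z_i)-\nabla\ell(w',z_i)$, where $w,w'$ are computed from earlier outputs. Its norm bound $b$ is valid for every possible record. For a large absolute constant $c_1$, let

$$
\kappa_1=c_1\iota^{5/2}\ln(ep)\,\frac{\bar k}{n\epsilon},\qquad \kappa_2=c_1\iota^{5/2}\ln(ep)\,\frac{\zeta\sqrt p}{n\epsilon}.
$$

**Theorem 1 (Privacy).** *Suppose that the parameters $(b,a)$ of an adaptive sequence of calls are fixed in advance and satisfy*

$$
\sum_{\text{calls}}\Big(\frac{\kappa_1b+\kappa_2G}{a}\Big)^2\le700\,\iota^2.\tag{5}
$$

*Then every call has $1/n\le\eta\le q\epsilon/30$, and the sequence of outputs is $(\epsilon,\delta/2)$-DP.*

Since the noise covariance depends on the data, this does not follow from the Gaussian mechanism. It rests on the stability theorem below.

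### 3.1 Gradient Ellipsoid Identification

A single record can rotate a top-$k$ eigenspace by a right angle when the eigen-gap is small. The minimizer of (3) always moves slowly.

**Theorem 2 (Ellipsoid Stability).** *Let $\eta\le q/8$. Let $(C,\mu)$ and $(C',\mu')$ come from any two lists in the unit ball that differ in one vector. Then*

$$
\|C^{-1/2}C'C^{-1/2}-I\|_F\le\frac{11\eta}q,\qquad \|C^{-1/2}(\mu'-\mu)\|\le\frac{30}{qn}.
$$

The exponent $q$ balances two needs. Because $q>0$, the function $F$ has curvature at least $q$ at its minimizer. Because $p^q\le e$, no vector has influence greater than $e\eta$, even if it points in a direction that no other vector uses. The cutoff of $\tau$ at $s=1$ serves another purpose. Vectors well inside the ellipsoid do not enlarge it, which gives the next bound.

**Theorem 3 (Ellipsoid Size).** *Suppose that all but $h$ of the $x_i$ lie within distance $r$ of a subspace of dimension at most $k$, and that $\gamma\ge2r^2$. Then*

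$$
\operatorname{tr}C\le\gamma p+2k+e\eta h,\qquad \#\{i:s_i\ge2\}\le 8k/\eta+4eh.
$$

*Consequently, under Assumption 3, every call with $\eta\le\epsilon$ estimates $\frac1n\sum_iy_i$ with mean squared error at most $a^2$.*

Appendix A proves Theorems 1–3 and shows that a call can be implemented in time polynomial in $n$ and $p$.

### 3.2 Empirical Risk Convergence Analysis

We begin with smooth losses on $\mathbb R^p$. Let $\Delta>0$ be a known bound on $\hat L_n(w_0)-\inf\hat L_n$. Gradient differences between nearby points are short, and they lie near a subspace of dimension $2k$. They are therefore cheap to estimate. We arrange them in a binary tree so that only logarithmically many biases accumulate.

> **Algorithm 2: smooth losses**
>
> Let $\alpha=G(\kappa_1+\kappa_2)+(\rho\Delta G\kappa_1^2)^{1/3}+(\rho\Delta G^2\kappa_2^2)^{1/4}$. If $\alpha\ge G$, return $w_0$.
> Otherwise set $T=2\lceil\rho\Delta/\alpha^2\rceil$ and $a=\alpha/(3\iota)$. For $t=0,\dots,T-1$:
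> 1. If $t=0$, let $g_0=\mathrm{Mean}((\nabla\ell(w_0,z_i))_i;\,G,a)$.
> 2. If $t>0$, let $2^\nu$ be the largest power of two dividing $t$, and let $t'=t-2^\nu$ and $b_t=\min\{2G,2^\nu\alpha\}$. Set
> $$g_t=g_{t'}+\mathrm{Mean}\big((\nabla\ell(w_t,z_i)-\nabla\ell(w_{t'},z_i))_i;\,b_t,a\big).$$
> 3. Set $w_{t+1}=w_t-(\alpha/\rho)\,g_t/\|g_t\|$, with no move if $g_t=0$.
>
> Return $w_R$, with $R$ uniform among the $T/2$ indices of smallest $\|g_t\|$.

**Theorem 4 (Smooth and Non-convex).** *Under Assumptions 1 and 2, Algorithm 2 is $(\epsilon,\delta)$-DP and runs in polynomial time. If Assumption 3 also holds, then*

$$
\mathbb E\|\nabla\hat L_n(w_R)\|^2\le30\alpha^2=O\Big((\rho\Delta G)^{2/3}\kappa_1^{4/3}+\sqrt{\rho\Delta}\,G\kappa_2+G^2(\kappa_1+\kappa_2)^2\Big).
$$

For rank-$k$ gradients, Theorem 4 deletes the second term of the first bound in (1). It also raises the exponent of the remaining term from $1$ to $4/3$.

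For convex losses we minimize over a closed convex set $\mathcal H\subseteq\{w:\|w\|\le B\}$, starting from any $w_0\in\mathcal H$. Smoothness is not needed. Most steps use only a crude gradient estimate, and rare accurate corrections remove its bias.

> **Algorithm 3: convex losses**
>
> Let $J=\lfloor\log_2(1/(\kappa_1+\kappa_2))\rfloor$. If $J<1$, return $w_0$.
> Otherwise set $T=4^J$ and $\theta=B/(G\sqrt{JT})$. For $t=0,\dots,T-1$:
> 1. Draw independent coins $\beta_{t,j}\sim\mathrm{Bernoulli}(4^{-j})$ for $j=1,\dots,J$.
> 2. Define $A_{t,0}=0$ and $A_{t,j}=\mathrm{Mean}((\nabla\ell(w_t,z_i))_i;\,G,2^{-j}G)$. Making only the calls that are needed, compute
> $$g_t=\sum_{j=1}^J4^j\beta_{t,j}(A_{t,j}-A_{t,j-1}).$$
> 3. Let $w_{t+1}$ be the projection of $w_t-\theta g_t$ onto $\mathcal H$.
>
> Return $\bar w=\frac1T\sum_{t<T}w_t$.

**Theorem 5 (Convex and Lipschitz).** *Under Assumption 1, Algorithm 3 is $(\epsilon,\delta)$-DP and, given projections onto $\mathcal H$, runs in polynomial time. If $\hat L_n$ is convex and Assumption 3 holds, then*

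$$
\mathbb E\hat L_n(\bar w)-\min_{\mathcal H}\hat L_n\le O\big(GB\sqrt\iota\,(\kappa_1+\kappa_2)\big)=\tilde O\Big(GB\Big(\frac{k+\zeta\sqrt p}{n\epsilon}+\frac hn\Big)\Big).
$$

For rank-$k$ gradients, we thus reach with $m=0$ the value that the second bound in (1) approaches as $m\to\infty$, up to logarithms.

The theorem also applies to decaying spectra. Suppose that at every $w$ the eigenvalues of $\frac1n\sum_i\nabla\ell(w,z_i)\nabla\ell(w,z_i)^\top$ satisfy $\sum_{j>k}\lambda_j\le\chi^2G^2$. By Markov's inequality, Assumption 3 holds for every $\zeta>0$ with $h=n\chi^2/\zeta^2$. Choosing $\zeta^3=\chi^2n\epsilon/\sqrt p$ gives excess risk

$$
\tilde O\Big(GB\Big(\frac k{n\epsilon}+\Big(\frac{\chi\sqrt p}{n\epsilon}\Big)^{2/3}\Big)\Big).
$$

For example, if $\lambda_j\le G^2e^{-j/k_0}$ with $1\le k_0\le p$, then $k=\lceil k_0\ln(k_0np)\rceil$ gives $\chi^2\le1/(np)$. The rate is then $\tilde O(GBk_0/(n\epsilon))$ with no restriction on the rank.

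### 3.3 Exact Rank and Public Data

Algorithms 2 and 3 treat the mean estimator as a black box. For exact rank, we may substitute a projection step in the style of PDP-SGD, with a subspace that is itself chosen privately.

**Theorem 6 (Dimension-Free Rates).** *Let $\zeta=h=0$. With a different mean estimator, the privacy guarantees and the bounds in terms of $\kappa_1,\kappa_2$ in Theorems 4 and 5 hold with $\kappa_2=0$ and the following values of $\kappa_1$.*

*(i) Without public data, $\kappa_1=\tilde O(k/(n\epsilon))$.*

*(ii) Suppose that $m$ public records are also given, that all $n+m$ records are i.i.d., and that almost surely their gradients span at most $k$ dimensions at every $w$. Then, with expectations taken over the sample as well,*

$$\kappa_1=\tilde O\Big(\frac{\sqrt k}{n\epsilon}+\frac k{m+n\epsilon}\Big).$$

*Here $\tilde O$ hides only powers of $\ln((n+m)/\delta)$. The running time is $(n+m)^{O(k)}\mathrm{poly}(p)$.*

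Part (ii) is the setting of the convex bound in (1). It improves $k$ to $\sqrt k$ in the first term and replaces the second term by $\tilde O(k/(m+n\epsilon))$. The same public sample is reused at every step. We control this reuse by keeping the run private in the public records too, an idea from adaptive data analysis [Dwork et al., 2015].

## 4 Lower Bounds

A known subspace would cost $\sqrt k/(n\epsilon)$. The next result shows that an unknown one costs $k/(n\epsilon)$ when $k\le\sqrt p$, even if it does not move.

**Theorem 7 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $\zeta\in[0,1]$ and $\delta\le c/n$. Consider $\ell(w,z)=-G\langle w,z\rangle$ with $\|z\|\le1$ and $\|w\|\le B$. For every $(\epsilon,\delta)$-DP algorithm, some dataset satisfying Assumption 3 with parameters $(k,\zeta,0)$ has expected excess risk at least*

$$
cGB\min\Big\{1,\ \frac{\min\{k,\sqrt p\}+\zeta\sqrt p}{n\epsilon}\Big\}.
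$$

Together with Theorem 5, and with DP-SGD when $k>\sqrt p$, this determines the minimax rate up to logarithms. The proof is a Gaussian form of fingerprinting [Bun et al., 2014] combined with the padding of Bassily et al. [2014]. The term $\zeta\sqrt p$ corresponds to the averaging lower bound of Peter et al. [2024].

ZWB also ask how far the rank-dependent bounds for unprojected private gradient descent [Song et al., 2020] extend. They do not extend to moving subspaces.

**Proposition 8 (Isotropic Noise).** *Let $\ell(w,z)=\|w-z\|$, and let all records equal a point $z$ in the unit ball, so that $k=1$ and $\zeta=h=0$. Suppose that an algorithm sees the data only through $T$ adaptively chosen gradients, each perturbed by independent $\mathcal N(0,\sigma^2I_p)$ noise with $\sigma^2\ge T/(n\epsilon)^2$. If $p\ge2+2(n\epsilon)^2$, its expected excess risk is at least $1/8$ for some $z$.*

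## 5 Conclusion and Future Work

When the gradients at each point are nearly of rank $k$, private ERM needs no public data, eigen-gap or uniform convergence argument. A stable ellipsoid yields the optimal convex rate up to logarithms, and a faster non-convex rate than PDP-SGD.

Several questions remain. We do not know whether the non-convex exponent $4/3$, or the dependence on $m$ in Theorem 6, is optimal. Our bounds are vacuous once $\zeta\sqrt p\ge n\epsilon$. Theorem 7 shows that this is unavoidable for convex losses without public data, but the non-convex theorem of ZWB, which uses public data, can still apply in that regime. Finally, our results are theoretical. We have not run experiments or optimized the running time.

## A Stability of the Ellipsoid: Proofs of Theorems 1–3

The function $\tau$ is continuously differentiable and satisfies

$$
s\tau'(s)\ge q\tau(s)\ge0,\qquad \tau(s)\ge\tfrac14\ \text{ for }s\ge2,\qquad \tau(s)\le e\ \text{ for }s\le p.\tag{6}
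$$

Zero vectors contribute nothing to (3) or (4), so we omit them from all sums. To interpolate between datasets, we multiply the $i$-th summand in (3) and in $\mu$ by a weight $\omega_i\in[0,1]$. The factor $1/n$ stays fixed.

### A.1 Existence and uniqueness

We have $F(C)\ge\sum_j(\ln\lambda_j(C)+\gamma/\lambda_j(C))$. This tends to infinity when any eigenvalue tends to $0$ or $\infty$, so a minimizer exists.

Any two distinct positive definite matrices lie on a curve $C(t)=Ae^{tD}A^\top$ with $A$ invertible and $D=\operatorname{diag}(d_j)\ne0$. Writing $\Psi(v)=\psi(e^v)$, we get

$$
F(C(t))=\ln\det(AA^\top)+t\operatorname{tr}D+\gamma\sum_j(A^{-1}A^{-\top})_{jj}e^{-td_j}+\eta\sum_i\omega_i\Psi\Big(\ln\sum_j(A^{-1}x_i)_j^2e^{-td_j}\Big).\tag{7}
$$

Since $\Psi'(v)=\tau(e^v)$, the function $\Psi$ is convex and nondecreasing. Log-sum-exp is convex, so the last term is convex in $t$. The third term is strictly convex. Hence $F$ has exactly one stationary point.

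With $\tau_i=\tau(s_i)$, the stationarity equation is

$$
C=\gamma I+\eta\sum_i\omega_i\frac{\tau_i}{s_i}x_ix_i^\top.\tag{8}
$$

It gives $C\succeq\gamma I$, so $s_i\le p$ and $\tau_i\le e$. For the unit vectors $u_i=C^{-1/2}x_i/\sqrt{s_i}$, it also gives

$$
\eta\sum_i\omega_i\tau_iu_iu_i^\top=I-\gamma C^{-1}\preceq I.\tag{9}
$$

### A.2 Proof of Theorem 2

We first vary a single weight $\omega_1=t\in[0,1]$ and bound the speeds of $C$ and $\mu$.

*The ellipsoid.* For symmetric $E$, put $E_i=u_i^\top Eu_i$. Since $E_i^2\le u_i^\top E^2u_i$, (9) implies

$$
\eta\sum_i\omega_i\tau_iE_i^2\le\|E\|_F^2.\tag{10}
$$

When $C$ moves in the direction $C^{1/2}EC^{1/2}$, the derivative of $s_i$ is $-s_iE_i$. Differentiate the left side minus the right side of (8) in this direction, and multiply by $C^{-1/2}$ on both sides. The result is

$$
\mathcal L(E)=E-\eta\sum_i\omega_i\big(\tau_i-s_i\tau'(s_i)\big)E_i\,u_iu_i^\top.
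$$

By (6) and (10),

$$
\langle E,\mathcal L(E)\rangle\ge\|E\|_F^2-(1-q)\,\eta\sum_i\omega_i\tau_iE_i^2\ge q\|E\|_F^2.
$$

Thus $\mathcal L$ is invertible. By the implicit function theorem and uniqueness, the minimizer $C(t)$ is continuously differentiable. Its relative velocity $E=C^{-1/2}\dot CC^{-1/2}$ solves $\mathcal L(E)=\eta\tau_1u_1u_1^\top$. Therefore

$$
\|E\|_F\le e\eta/q.\tag{11}
$$

*The mean.* The function $\mu(t)$ is Lipschitz. For almost every $t$,

$$
nC^{-1/2}\dot\mu=\varphi(s_1)\sqrt{s_1}\,u_1+\sum_{i:s_i\ge2}\omega_i\pi_iu_i,\qquad\text{with }|\pi_i|\le|E_i|/\sqrt2.
$$

The first term has norm at most $\sqrt2$. For a unit vector $v$, we use $\tau_i\ge1/4$, Cauchy–Schwarz and (9)–(11) to get

$$
\sum_{i:s_i\ge2}\omega_i|\pi_i\langle u_i,v\rangle|\le\frac4{\sqrt2}\Big(\sum_i\omega_i\tau_iE_i^2\Big)^{1/2}\Big(\sum_i\omega_i\tau_i\langle u_i,v\rangle^2\Big)^{1/2}\le\frac{2\sqrt2\,\|E\|_F}\eta\le\frac8q.
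$$

Hence $\|C^{-1/2}\dot\mu\|\le10/(qn)$.

*Integration.* Lower the weight of the old vector to $0$, and then raise the weight of its replacement to $1$. This gives a path from $(C,\mu)$ to $(C',\mu')$ indexed by $t\in[0,2]$. By (11), $|\frac d{dt}\ln v^\top C(t)v|\le e\eta/q\le e/8$ for every $v\neq0$. Since $e^{e/4}<2$, we have $C(t)\preceq2C(0)$ along the path. It follows that

$$
\|C(0)^{-1/2}\dot C(t)C(0)^{-1/2}\|_F\le\frac{2e\eta}q,\qquad \|C(0)^{-1/2}\dot\mu(t)\|\le\frac{10\sqrt2}{qn}.
$$

Integrating over $[0,2]$ proves both bounds. ∎

### A.3 Proof of Theorem 3

All weights now equal $1$. Let $\mathcal I$ be the set of indices with $s_i>1$ for which $x_i$ is within $r$ of the subspace $V$. Put

$$M=\eta\sum_{i\in\mathcal I}\frac{\tau_i}{s_i}x_ix_i^\top,\qquad W=\eta\sum_{i\in\mathcal I}\tau_i.$$

The sum of the eigenvalues of $M$ after the $k$-th is at most the trace of $M$ on $V^\perp$, which is at most $r^2W$. By (8), $C\succeq\gamma I+M$. Therefore

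$$
W=\operatorname{tr}(C^{-1}M)\le\sum_j\frac{\lambda_j(M)}{\gamma+\lambda_j(M)}\le k+\frac{r^2W}\gamma\le k+\frac W2.
$$

So $W\le2k$. Adding the $h$ exceptional vectors gives $\eta\sum_i\tau_i\le2k+e\eta h$. The trace bound follows from (8), because $\tau_i\ne0$ requires $s_i>1$. The counting bound follows from (6).

In a call to Algorithm 1, all but $2h$ of the $x_i$ lie within $2\zeta G/b$ of $V(w)+V(w')$, or of $V(w)$ for a single gradient. This subspace has dimension at most $2k$. If $\eta\le\epsilon$, we obtain $\eta\sum_i\tau_i\le6\bar k$, so at most $24\bar k/\eta$ vectors are clipped. Squared bias plus variance is at most

$$
\frac{(24\bar kb)^2+b^2(1+6\bar k)+8\zeta^2G^2p}{(n\eta)^2}\le a^2.\qquad∎
$$

### A.4 Proof of Theorem 1

Condition (5) is equivalent to

$$\sum_{\text{calls}}\eta^2\le\frac{1600\cdot700\,q^2\epsilon^2}{c_1^2\,\iota^3}.$$

For large $c_1$, this gives $\eta\le q\epsilon/30$ and $\sum\eta^2\le1$. Since $a\le b$, every call has $\eta\ge1/n$. There are therefore at most $n^2$ calls.

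Fix a call, its history, and an ordered pair of neighboring datasets. By Theorem 2, an affine change of coordinates turns the two output laws into $\mathcal N(v,\operatorname{diag}(1+d_j))$ and $\mathcal N(0,I)$, where $\|d\|\le11\eta/q\le1/2$ and $\|v\|\le30\eta/q\le1$. At a sample from the first law, the log-likelihood ratio is

$$
\frac12\sum_jd_j(\xi_j^2-1)+\sum_jv_j\sqrt{1+d_j}\,\xi_j+\frac12\sum_j\big(d_j-\ln(1+d_j)\big)+\frac{\|v\|^2}2,
$$

where $\xi$ is standard Gaussian. The last two terms total at most $\|d\|^2+\|v\|^2$. Let $\delta_0=\delta/(4n^2)$. By Bernstein's inequality and the Gaussian tail bound, the first two terms total $O(\iota(\|d\|+\|v\|))$ except with probability $\delta_0$.

The call is thus $(O(\iota\eta/q),\delta_0)$-DP. Composition with $Q=O(\epsilon^2/(c_1^2\iota))$ and $\delta'=\delta/4$ finishes the proof. ∎

### A.5 Computing the ellipsoid

We use the Riemannian distance $\|\ln(C^{-1/2}C'C^{-1/2})\|_F$. Its unit-speed geodesics are the curves in (7) with $\|D\|_F=1$. Differentiating (7), and using $\tau(s)+s\tau'(s)\le3s$ and $\gamma\ge1/p$, we find that along such a curve

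$$
\frac{\gamma}{\|C\|}\le F''\le(1+3np)\gamma\|C^{-1}\|,\qquad |F'|\le\sqrt p+(1+3np)\gamma\|C^{-1}\|.
$$

Let $\mathcal S=\{C:F(C)\le F(\gamma I)\}$. For $C\in\mathcal S$, the numbers $v_j=\ln(\lambda_j(C)/\gamma)$ satisfy

$$\sum_j(v_j+e^{-v_j}-1)\le\eta n\psi(p)\le e\eta n/q\le n.$$

Each summand is nonnegative, so $|v_j|\le n+1$ and $\gamma\|C^{-1}\|\le2(n+1)$. Thus $\mathcal S$ has diameter $\mathrm{poly}(n,p)$, and $|F'|$ and $F''$ are at most $\mathrm{poly}(n,p)$ within distance $1$ of $\mathcal S$.

By (8), the minimizer has norm at most $\gamma+n$. Hence $F''\ge m_0:=1/(e(1+np))$ within distance $1$ of it. For a point of $\mathcal S$ at distance $d$ from the minimizer, convexity along geodesics gives

$$
\tfrac12m_0\min\{d,d^2\}\le F-\min F\le d\,\|\operatorname{grad}F\|.
$$

It follows that $\|\operatorname{grad}F\|^2\ge(F-\min F)/\mathrm{poly}(n,p)$. Geodesic gradient descent from $\gamma I$, with an inverse-polynomial step size, therefore shrinks $F-\min F$ by a factor $1-1/\mathrm{poly}(n,p)$ at each step. It reaches $d\le1/(100n)$ in polynomial time.

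This approximation changes $C$ by $O(1/n)=O(\eta)$ in relative Frobenius norm, and it changes $\mu$ by $O(1/n)$ in the norm $\|C^{-1/2}\cdot\|$. Theorem 2 therefore holds with larger constants, which $c_1$ absorbs. A clipped vector now has exact score at least $1.9$, where $\tau\ge1/5$. In the error bound of Appendix A.3, this replaces $24$ by $30$ and multiplies the variance by at most $1.01$. The total is still at most $a^2$.

## B Proofs for Section 3.2

Apart from running time, the proofs use only three facts about the estimator: $\kappa_1\ge1/n$, condition (5) implies privacy, and each call has mean squared error at most $a^2$.

### B.1 Proof of Theorem 4

The case $\alpha\ge G$ is immediate, so assume $\alpha<G$. Then $\rho\Delta/\alpha^2\le\alpha/(G\kappa_1^2)\le n^2$, and hence $T\le2n^2$.

*Privacy.* Since $\|w_t-w_{t'}\|\le2^\nu\alpha/\rho$, the norm bound $b_t$ is valid for every record. Each value of $\nu$ occurs at most $T2^{-\nu}$ times, so

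$$
\sum_{t=1}^{T-1}b_t^2\le T\sum_{\nu\ge0}\min\{4G^22^{-\nu},\,\alpha^22^\nu\}\le8TG\alpha.
$$

Using $T\le2+2\rho\Delta/\alpha^2$ and the definition of $\alpha$, the left side of (5) is at most

$$
\frac{18\iota^2}{\alpha^2}\big(\kappa_1^2G^2+8\kappa_1^2TG\alpha+\kappa_2^2TG^2\big)\le18\iota^2(1+32+4)\le700\,\iota^2.
$$

*Accuracy.* Let $r_t=\|g_t-\nabla\hat L_n(w_t)\|$. The estimate $g_t$ is a sum of at most $1+\lceil\log_2T\rceil\le3\iota$ calls, whose targets telescope to $\nabla\hat L_n(w_t)$. Minkowski's inequality gives $\mathbb Er_t^2\le\alpha^2$. By smoothness,

$$
\hat L_n(w_{t+1})\le\hat L_n(w_t)-\frac\alpha\rho(\|g_t\|-r_t)+\frac{\alpha^2}{2\rho}.
$$

Summing over $t$ and using $T\ge2\rho\Delta/\alpha^2$, we get

$$\frac1T\sum_t\|g_t\|\le\alpha+\frac1T\sum_tr_t.$$

The choice of $R$ ensures that $\|g_R\|\le\frac2T\sum_t\|g_t\|$, so $\mathbb E\|g_R\|^2\le16\alpha^2$. It also ensures that $\mathbb Er_R^2\le\frac2T\sum_t\mathbb Er_t^2\le2\alpha^2$. Thus $\mathbb E\|\nabla\hat L_n(w_R)\|^2\le(4+\sqrt2)^2\alpha^2\le30\alpha^2$. ∎

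### B.2 Proof of Theorem 5

If $J<1$, the trivial bound $2GB$ suffices. Otherwise $1\le J\le\log_2n$.

*Privacy.* The count $N_j=\sum_t\beta_{t,j}$ has mean $4^{J-j}\ge1$. The Chernoff bound gives $\Pr[N_j\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EN_j$. Hence $N_j\le6\iota4^{J-j}$ for all $j$, except with probability $J2^{-6\iota}\le\delta/(2n^2)$.

A coin $\beta_{t,j}=1$ causes at most two calls, and each adds at most $4^{j-J}$ to (5). On the good event the total is at most $12\iota J\le700\iota^2$. The coins are independent of the data. We may therefore condition on them, apply Theorem 1, and add the failure probability to $\delta/2$.

*Accuracy.* For the analysis, draw all the $A_{t,j}$ before the coins of step $t$. Each such call satisfies (5) on its own. Thus $\mathbb E\|A_{t,j}-\nabla\hat L_n(w_t)\|^2\le4^{-j}G^2$, and this also holds for $j=0$. Averaging $g_t$ over the coins of step $t$ gives $A_{t,J}$, and

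$$
\mathbb E\|g_t\|^2=\mathbb E\|A_{t,J}\|^2+\sum_{j=1}^J(4^j-1)\,\mathbb E\|A_{t,j}-A_{t,j-1}\|^2\le4G^2+9JG^2\le13JG^2.
$$

Let $w^\star$ minimize $\hat L_n$ on $\mathcal H$. By convexity and $\|w_t-w^\star\|\le2B$,

$$
\mathbb E\langle g_t,w_t-w^\star\rangle=\mathbb E\langle A_{t,J},w_t-w^\star\rangle\ge\mathbb E[\hat L_n(w_t)-\hat L_n(w^\star)]-2BG\,2^{-J}.
$$

Projection onto $\mathcal H$ gives

$$2\theta\langle g_t,w_t-w^\star\rangle\le\|w_t-w^\star\|^2-\|w_{t+1}-w^\star\|^2+\theta^2\|g_t\|^2.$$

Summing over $t$ and applying Jensen's inequality,

$$
\mathbb E[\hat L_n(\bar w)-\hat L_n(w^\star)]\le\frac{2B^2}{\theta T}+\frac{13\theta JG^2}2+2BG\,2^{-J}\le11BG\sqrt J\,2^{-J}.
$$

Finally, $2^{-J}\le2(\kappa_1+\kappa_2)$ and $J=O(\iota)$. ∎

## C Proofs for Section 3.3

The next lemma is a version of the span selection of Moran and Yan [2026, Section 6.1]. We include a proof for completeness.

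**Lemma 9.** *Let $\epsilon_1\in(0,1]$ and $\vartheta\in(0,1)$. Given $N$ vectors, choose $V$ among the distinct subspaces spanned by subsets of them, with probability proportional to $\vartheta^{\dim V}\exp(\epsilon_1\#\{i:y_i\in V\})$. This mechanism is $(2\epsilon_1,11\vartheta)$-DP. If the input has rank at most $r$, the number of vectors outside $V$ has root mean square $O(r\ln((N+1)/\vartheta)/\epsilon_1)$.*

*Proof.* Let $Z$ be the total weight, and insert one vector $y$. The weight of each old candidate is multiplied by $1$ or $e^{\epsilon_1}$. A new candidate $V$ equals $V_0+\mathbb Ry$, where $V_0$ is the span of the old vectors in $V$. The map $V\mapsto V_0$ is injective, and the weight of $V$ is $\vartheta e^{\epsilon_1}$ times the old weight of $V_0$.

So the new candidates weigh at most $\vartheta e^{\epsilon_1}Z$ together, and the new total lies in $[Z,\,e^{\epsilon_1}(1+\vartheta)Z]$. Insertion and deletion are therefore $(\epsilon_1,e\vartheta)$-indistinguishable, which gives the claim for replacement.

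There are at most $(N+1)^r$ candidates. Comparing each with the full span shows that $t$ or more vectors are missed with probability at most $((N+1)/\vartheta)^re^{-\epsilon_1t}$. Integrating this tail completes the proof. ∎

**Proof of Theorem 6.** In part (ii) we may assume $m\ge\max\{2,n\epsilon\}$, since otherwise part (i) or the trivial bound suffices. Let $\bar\iota=\ln(4(n+m)/\delta)$ and $\delta_0=\delta/(8n^4)$. Put $N=n$ in part (i) and $N=m$ in part (ii).

*The estimator.* For a call with parameters $(b,a)$, write $y(z)$ for the gradient or gradient difference of a record $z$. For a large constant $c_2$, set

$$
\epsilon_1=\frac{c_2\bar\iota kb}{Na},\qquad\epsilon_2=\frac{c_2\sqrt{\bar\iota k}\,b}{na}.
$$

Choose $V$ by Lemma 9 with $\vartheta=\delta_0/11$, using the private vectors in part (i) and the public vectors in part (ii). Apply the $(\epsilon_2,\delta_0)$-DP Gaussian mechanism to $\frac1n\sum_iy(z_i)$, and project the result onto $V$. For a constant $c_3$ that is large compared with $c_2$, define

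$$
\kappa_1=c_3\bar\iota^{5/2}\frac k{n\epsilon}\ \text{ in (i)},\qquad \kappa_1=c_3\bar\iota^{5/2}\Big(\frac{\sqrt k}{n\epsilon}+\frac km\Big)\ \text{ in (ii)}.
$$

*Privacy.* Under (5), the squared privacy parameters spent on a private record sum to $O((c_2/c_3)^2\epsilon^2/\bar\iota)$. Those spent on a public record sum to $O((c_2/c_3)^2/\bar\iota)$. There are at most $n^2$ calls, because $\epsilon_2\ge1/n$. Compose with $\delta'=\delta/(4n^2)$ and add the failure probability from Appendix B.2. The run is $(\epsilon,\delta/n^2)$-DP in each private record and $(1,\delta/n^2)$-DP in each public record.

*Accuracy.* Since $\dim V\le2k$, the projected noise has root mean square $O(\sqrt{k\bar\iota}\,b/(n\epsilon_2))=O(a/c_2)$. The projection error is at most $bX/n$, where $X$ counts the private records that are *missed*, meaning $y(z_i)\notin V$. In part (i), Lemma 9 bounds the root mean square of $bX/n$ by $O(a/c_2)$.

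For part (ii), fix a call. It may be one of the calls drawn only for the analysis in Appendix B.2. Its query points together with $V$ are $(2,2/n^2)$-DP in every record. Exchange $z_1,z_2$ with two public records. This changes four entries and preserves the law of the data. If $\tilde X$ counts the missed public records, group privacy gives

$$
\frac{\mathbb E[X(X-1)]}{n(n-1)}=\Pr[z_1\text{ and }z_2\text{ are missed}]\le e^8\,\frac{\mathbb E[\tilde X(\tilde X-1)]}{m(m-1)}+O(n^{-2}).
$$

Using $X^2\le2X(X-1)+1$ and Lemma 9, the root mean square of $bX/n$ is $O(bk\bar\iota/(m\epsilon_1)+b/n)$. This is $O(a/c_2)$, since $\epsilon_2\le1$.

For large $c_2$, every call thus has mean squared error at most $a^2$. Appendix B uses these second moments only unconditionally, so both of its proofs apply. Enumerating the candidates in Lemma 9 gives the running time. ∎

## D Proofs for Section 4

**Proof of Theorem 7.** By scaling, take $G=B=1$. Let $s=\min\{n,\lfloor1/\epsilon\rfloor\}$. Given $x_1,\dots,x_r$ with $r\le n/s$, form a dataset by repeating each vector $s$ times and padding with zeros. The output $w$ is $(1,\delta')$-DP in the $x_i$, where $\delta'=es\delta$ and hence $r\delta'\le ec$. Its excess risk is $\frac{rs}n(\|\bar x\|-\langle w,\bar x\rangle)$, where $\bar x$ is the mean of the $x_i$.

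First take $r=1$ and $x_1=\pm v$ for a unit vector $v$. Privacy forces $\Pr[\langle w,x_1\rangle\le0]\ge1/5$ for one of the two signs. This gives the lower bound $s/(5n)$.

Next let $\sigma\in(0,1]$ and $1\le r\le\min\{n/s,\,c'\sigma\sqrt p\}$, where $c'$ is a small constant. Draw $\xi_0,\dots,\xi_r$ independently from $\mathcal N(0,I/p)$. Set $y_i=\xi_0+\sigma\xi_i$, and let $x_i$ be the projection of $y_i/4$ onto the unit ball.

The Gaussian vector $U=\xi_0-\sigma^{-1}\sum_{i\ge1}\xi_i$ is uncorrelated with every $y_i$, so it is independent of $w$. The mean of the $y_i$ is

$$
\bar y=U+\Big(1+\frac{\sigma^2}r\Big)\sum_{i\ge1}\frac{\xi_i}\sigma.
$$

The function $f(t)=\min\{1,\max\{t,0\}\}$ is subadditive, so

$$
f(\langle w,\bar y\rangle)\le|\langle w,U\rangle|+2\sum_{i\ge1}f(\langle w,\xi_i\rangle/\sigma).
$$

Independence gives $\mathbb E|\langle w,U\rangle|\le\sqrt{2r}/(\sigma\sqrt p)$. Replacing $x_i$ by zero makes the output independent of $\xi_i$, so privacy gives $\mathbb Ef(\langle w,\xi_i\rangle/\sigma)\le e/(\sigma\sqrt p)+\delta'$. Therefore

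$$
\mathbb Ef(\langle w,\bar y\rangle)\le\frac{7r}{\sigma\sqrt p}+2r\delta'\le\frac18,
$$

and $\Pr[\langle w,\bar y\rangle\ge1/2]\le1/4$.

Let $\mathcal E$ be the event that $\|\bar y\|\ge3/4$ and $\|\xi_i\|\le2$ for all $i\ge0$. By Chebyshev's inequality, $\mathcal E$ fails with probability $O(r/p)\le1/4$. On $\mathcal E$ we have $x_i=y_i/4$. With probability at least $1/2$, the event $\mathcal E$ holds and the excess risk is at least $rs/(16n)$. Hence some dataset arising on $\mathcal E$ has expected excess risk at least $rs/(32n)$.

This dataset has rank at most $r$, and it lies within $\sigma/2$ of the line through $\xi_0$. It satisfies Assumption 3 for each of the two choices

$$
\sigma=1,\ \ r=\lfloor\min\{k,c'\sqrt p,n/s\}\rfloor\qquad\text{and}\qquad\sigma=\zeta,\ \ r=\lfloor\min\{c'\zeta\sqrt p,n/s\}\rfloor.
$$

If a floor is zero, we use the bound $s/(5n)$ in its place. Since $s\ge\min\{n,1/(2\epsilon)\}$, the larger of the two bounds proves the theorem. ∎

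**Proof of Proposition 8.** Draw $z$ uniformly from a $\frac12$-separated subset of the unit ball with at least $2^p$ points. Compare the transcript with the one obtained when every answer is pure noise. Gradients have norm at most $1$, so by the chain rule the KL divergence is at most $T/(2\sigma^2)\le(n\epsilon)^2/2$. This also bounds the mutual information between $z$ and the transcript. By Fano's inequality, the output is at distance at least $1/4$ from $z$ with probability at least

$$1-\frac{(n\epsilon)^2/2+\ln2}{p\ln2}\ge\frac12.$$

The excess risk equals this distance, so its expectation is at least $1/8$. ∎
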